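# Exact phase diagram for spontaneous symmetry breaking in developing visual cortex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fumarola, Hein and Miller found that Hebbian learning can break the rotation and translation symmetry of visual receptive fields even when input correlations decay monotonically, provided that each afferent cell conserves its total synaptic weight. Their phase diagram was assembled from limiting cases, variational estimates and numerics. Here we determine it exactly, with proofs, for all parameter values. The main step is to show that the growth rate is strictly log-concave in the squared cortical wavenumber. It follows that a single wavenumber is selected, that it rises continuously from zero, and that both phase boundaries are given by explicit series. We prove that the triple point exists and is unique. The solution extends to competition of arbitrary strength. The phase with both symmetries broken survives at every positive strength, whereas the phase that breaks only rotation symmetry disappears below a critical strength.

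## I. Introduction

A simple cell in primary visual cortex (V1) prefers edges of one orientation. This preference reflects the layout of the ON-center and OFF-center inputs that it receives from the lateral geniculate nucleus (LGN) [1]. The layout is not circular and differs from cell to cell. A developmental rule that favors no direction or position must therefore break two symmetries.

Early Hebbian theories achieved this through input correlations that change sign with distance [2–5]. Recordings from the developing LGN found a monotonic decay instead [6]. Fumarola, Hein and Miller [7] resolved the conflict by conserving the total weight of each afferent arbor, a constraint used earlier for ocular dominance [8]. They identified three phases: N, with no broken symmetry; R, with broken rotation symmetry; and T, with both symmetries broken.

Their analysis treats several limits separately. Let $\zeta$ and $\eta$ be the ranges of input correlations and of cortical interactions, in units of the arbor radius. A dipole truncation gives the R–T boundary $\eta\sim\sqrt2\,\zeta$ at long range. On the axis $\zeta=0$, the change from N to R is placed above $\eta\approx0.1$ variationally and at $\eta\approx0.34$ numerically. A triple point is inferred by joining these limits, with support from numerical diagonalization. This leaves the N–T boundary without a formula and the R–T boundary known only in limits. It also leaves open whether the selected wavenumber can jump.

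Other exact results do not settle these questions. The unconstrained operator was diagonalized in [5, 9]. Finite-rank corrections of Gaussian kernels, closely related to the problem at zero wavenumber, were studied for normality tests in [10] and recently in great detail in [11, 12]. Those operators contain no cortical wavenumber, and the phase diagram requires a global maximization over it.

We carry out this maximization for all parameter values. We also drop the assumption that conservation is exact.

## II. Results

We use the linear Gaussian model of [7], with the arbor radius as the unit of length, and add a competition strength $c\in(0,1]$. This is the fraction of an arbor's net Hebbian growth that is subtracted from it (Appendix A). The model of [7] is the case $c=1$.

Let $\Lambda(\omega)$ be the largest growth rate at cortical wavenumber $\omega$. As in [7], the phase is the symmetry class of the fastest-growing, or principal, modes (Table I).

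Put $\mu=\sqrt{\eta^2+\zeta^2}$, and define $q\in(0,1)$, $\epsilon$ and $\sigma$ by
$$
\mu=\frac{1-q}{\sqrt q},\qquad q=e^{-\epsilon},\qquad \sigma=\frac{1-q}{1+q}=\frac{\mu}{\sqrt{\mu^2+4}}. \tag{1}
$$
Thus $\mu=2\sinh(\epsilon/2)$ and $\sigma=\tanh(\epsilon/2)$. The solution involves the series
$$
D=1-\sum_{n=3,5,7,\dots}\frac{q^n}{1-q^n},\qquad D_c=D-\frac{1-c}{c\,q(1-q^2)}, \tag{2}
$$
and the coefficients
$$
t_j=\frac{q^j}{1+q^j},\qquad b_1=\frac1{c(1-q^2)},\qquad b_j=\frac1{1-q^{2j}}\quad(j\ge2).
$$
For $q<\lambda<1$ and $v\ge0$, set
$$
\Phi(\lambda,v)=\frac1{1-\lambda}-\sum_{j\ge1}\lambda^{-j}\left(b_je^{vt_j}-1\right). \tag{3}
$$
When $D_c<0$, the function $\Phi(\cdot,0)$ has exactly one zero $\lambda_0\in(q,1)$. Define the threshold
$$
\kappa(\mu)=\begin{cases}
\dfrac{2}{\sigma D_c}, & D_c>0,\\[2mm]
+\infty, & D_c=0,\\[1mm]
\dfrac2\sigma\,\dfrac{\sum_{j\ge1}\lambda_0^{-j}b_jt_j}{\lambda_0(1-\lambda_0)^{-2}+\sum_{j\ge1}j\lambda_0^{-j}(b_j-1)}, & D_c<0.
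\end{cases} \tag{4}
$$

**Table I. The phases and their exact domains.**

| Phase | Principal modes | Domain |
|---|---|---|
| N | zero wavenumber, one circularly symmetric field | $\eta^2/\zeta^2\ge\kappa$ and $D_c<0$ |
| R | zero wavenumber, two dipole fields | $\eta^2/\zeta^2\ge\kappa$ and $D_c>0$ |
| T | nonzero wavenumber, oriented fields | $\eta^2/\zeta^2<\kappa$ |

**Theorem 1 (phase diagram).** *Let $\zeta,\eta>0$ and $0<c\le1$.*

*(a) The function $\ln\Lambda$ is strictly concave in $\omega^2$ and attains its maximum at a unique $\omega_*\ge0$.*

*(b) The phase is given by Table I.*

*(c) The wavenumber $\omega_*$ is continuous in $(\zeta,\eta,c)$. Throughout the T-phase,*
$$
0<\omega_*^2<\frac{2\mu^2}{\zeta^4}\left(\frac{\zeta^2}{\eta^2}-\frac1\kappa\right). \tag{5}
$$
*When either boundary is approached from the T-phase at fixed $\mu$ and $c$, the ratio $\omega_*/(\kappa-\eta^2/\zeta^2)^{1/2}$ has a finite positive limit.*

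*(d) In the T-phase there is one principal mode, up to a constant factor, for each wavevector of length $\omega_*$. Its real part gives every cortical cell a receptive field that changes sign and is not circularly symmetric about any center.*

The receptive fields are explicit as well. Let $\mathbf x$ be the cortical position, $\mathbf r$ the position within the field, and $\mathbf k=\zeta^2\boldsymbol\omega/\mu^2$. In the R-phase the fields are the dipoles $r_{1,2}\,e^{-r^2/[2(1-q)]}$ found in [7]. In the N- and T-phases they are
$$
s\propto e^{i\boldsymbol\omega\cdot(\mathbf x+\eta^2\mathbf r/\mu^2)}\Bigg[\frac{G_0}{1-\lambda}-\sum_{j\ge0}\frac{G_{q^j}-G_0}{\lambda^{j+1}}\Bigg]. \tag{6}
$$
Here $|\boldsymbol\omega|=\omega_*$, the number $\lambda$ is the zero of $\Phi(\cdot,v)$ at $v=\mu^2k^2/\sigma$, and $G_z$ is the Gabor function
$$
G_z(\mathbf r)=\frac1{1+qz^2}\exp\left[-\frac{\frac{1-q^2z^2}{1-q}\,r^2+(1-q)(1-z^2)k^2-2i(1+q)z\,\mathbf k\cdot\mathbf r}{2(1+qz^2)}\right]. \tag{7}
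$$

We next describe the shape of the diagram. A *triple point* is a point of the closed quadrant that lies in the closure of all three phases.

**Theorem 2 (exact conservation).** *Let $c=1$. The series $D$ vanishes at a unique value $\mu=\Theta\approx0.3395$.*

*(a) The threshold $\kappa$ increases strictly from $0$ to $\infty$ on $(0,\Theta)$ and decreases strictly from $\infty$ to $2$ on $(\Theta,\infty)$. Hence a ray leaving the origin meets the phases in the order N, T, R if $\eta>\sqrt2\,\zeta$, and in the order N, T otherwise.*

*(b) The R-phase is the set $\eta\ge\eta_c(\zeta)$, where $\eta_c$ is strictly increasing and exceeds $\max(\Theta,\sqrt2\,\zeta)$. As $\zeta\to\infty$,*
$$
\eta_c^2=2\zeta^2+\tfrac43+O(\zeta^{-2}). \tag{8}
$$
*The upper bound in (5) is asymptotically exact as $\mu\to\infty$ at fixed $\eta/\zeta<\sqrt2$.*

*(c) As $\mu\to0$, the N–T boundary satisfies $\zeta^2/\eta^2=\frac14\ln(1/\mu)+O(1)$.*

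*(d) The only triple point is $(\zeta,\eta)=(0,\Theta)$. The R–T boundary $(+)$ and the N–T boundary $(-)$ leave it as*
$$
\eta=\Theta+\frac1\Theta\left(\pm\frac1{\sigma^2D'}-\frac12\right)\zeta^2+O(\zeta^4), \tag{9}
$$
*where $\sigma$ and $D'=dD/d\epsilon$ are evaluated at $\mu=\Theta$.*

The two coefficients in (9) are about $16.0$ and $-19.0$. As a check on (5), at $(\zeta,\eta)=(5,3)$ it gives $\omega_*<0.501$, and the numerical value reported in [7] is $0.48$.

Weaker competition changes the topology of the diagram.

**Theorem 3 (incomplete competition).** *Let $0<c<1$, and put*
$$
c_*=\Big[1+\max_{0<q<1}q(1-q^2)D\Big]^{-1}\approx0.761 .
$$

*(a) The T-phase meets every arc of constant $\mu$. For large $\mu$ it borders on the N-phase, and along this boundary $\eta\to\sqrt{2c/(1-c)}$ as $\mu\to\infty$.*

*(b) If $c\le c_*$, there is no R-phase. If $c>c_*$, the R-phase is nonempty and bounded, and there are exactly two triple points, both on the axis $\zeta=0$.*

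The decimal values above are evaluations of the defining series and are not used in the proofs. The Appendix reduces the model to Eq. (3), and the Supplemental Material proves the three theorems.

## III. Discussion

A positive curvature of $\Lambda$ at zero wavenumber shows that a uniform state is not principal. A negative curvature would not by itself show the opposite, because a distant wavenumber could grow faster. Concavity excludes this, so the local criterion gives the true phase boundaries.

The solution confirms the picture proposed in [7] and explains its triple point. Where the radial and dipole levels cross, a slow cortical modulation mixes them with a gain that outweighs its cost of order $\omega^2$. The T-phase therefore separates N from R at every $\zeta>0$.

Theorem 3 shows which features depend on exact conservation. The $\sqrt2$ law does, since for any $c<1$ the T-phase at large $\zeta$ occupies a strip of finite height. The existence of the T-phase does not.

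Like the analysis in [7], these results concern Gaussian profiles and the linear stage of development. The selected wavenumber is that of the ON/OFF weight pattern. We make no claim about the orientation map after the weights saturate.

## IV. Credits and Acknowledgments

The model, its Hermitian and Fourier formulations, the three phases and the prediction of the triple point are due to Fumarola, Hein and Miller [7]. The Hermite diagonalization is that of [5]. Rank-one secular equations are classical [13], and finite-rank methods were applied to related Gaussian operators in [3, 11, 12]. The single-sign-change step in Sec. S-I is an elementary form of the cut criterion of Karlin and Novikoff [14].

## APPENDIX

### A. Model setup

Let $s(\mathbf x,\boldsymbol\alpha)$ be the ON weight minus the OFF weight from the LGN position $\boldsymbol\alpha\in\mathbb R^2$ to the cortical position $\mathbf x\in\mathbb R^2$. The arbor, correlation and interaction functions are
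$$
A(\mathbf r)=\frac{e^{-r^2/2}}{2\pi},\qquad C(\mathbf r)=e^{-r^2/2\zeta^2},\qquad I(\mathbf r)=e^{-r^2/2\eta^2}.
$$
The Hebbian term and the equation of motion are
$$
(Ks)(\mathbf x,\boldsymbol\alpha)=A(\mathbf x-\boldsymbol\alpha)\int d\mathbf y\,d\boldsymbol\beta\;I(\mathbf x-\mathbf y)\,C(\boldsymbol\alpha-\boldsymbol\beta)\,s(\mathbf y,\boldsymbol\beta),
$$
$$
\partial_\tau s=Ks-c\,A(\mathbf x-\boldsymbol\alpha)\int d\mathbf x'\,(Ks)(\mathbf x',\boldsymbol\alpha). \tag{A1}
$$
For $c=1$ this is Eq. (A11) of [7], and $\int s\,d\mathbf x$ is conserved.

### B. Hermitian formulation at fixed wavevector

Equation (A1) is translation invariant, so wavevectors decouple. With $\mathbf r=\boldsymbol\alpha-\mathbf x$, write
$$
s=e^{i\boldsymbol\omega\cdot(\mathbf x+\eta^2\mathbf r/\mu^2)}\sqrt{A(\mathbf r)}\,\chi(\mathbf r)=e^{i\boldsymbol\omega\cdot\boldsymbol\alpha-i\mathbf k\cdot\mathbf r}\sqrt{A(\mathbf r)}\,\chi(\mathbf r),\qquad \chi\in L^2(\mathbb R^2). \tag{A2}
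$$
After the Gaussian integration over $\mathbf y$, the operator $K$ acts on $\chi$ with kernel
$$
\frac{2\pi\eta^2\zeta^2}{\mu^2}\,e^{-\eta^2\zeta^2\omega^2/2\mu^2}\,\sqrt{A(\mathbf r)A(\mathbf r')}\;e^{-|\mathbf r-\mathbf r'|^2/2\mu^2}.
$$
Competition multiplies the result by $1-c|a\rangle\langle a|$, where $a=\sqrt A\,e^{i\mathbf k\cdot\mathbf r}$ is a unit vector.

Let $\Pi_n$ project onto the Hermite functions of total degree $n$ with Gaussian factor $e^{-r^2/4\sigma}$, and let $M_z=\sum_{n\geq0}z^n\Pi_n$. For $0\le z<1$, Mehler's formula [15] gives the kernel
$$
M_z(\mathbf r,\mathbf r')=\frac1{2\pi\sigma(1-z^2)}\exp\left[-\frac{1-z}{1+z}\frac{|\mathbf r+\mathbf r'|^2}{8\sigma}-\frac{1+z}{1-z}\frac{|\mathbf r-\mathbf r'|^2}{8\sigma}\right]. \tag{A3}
$$
By (1), $\sqrt{A(\mathbf r)A(\mathbf r')}\,e^{-|\mathbf r-\mathbf r'|^2/2\mu^2}=(1-q)^2M_q(\mathbf r,\mathbf r')$. Writing $M=M_q$, we obtain
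$$
\partial_\tau\chi=\Lambda_0e^{-pv}\,(1-c|a\rangle\langle a|)M\chi,\qquad 
v=\frac{\zeta^4\omega^2}{\sigma\mu^2}=\frac{1-q^2}{q}k^2,\qquad p=\frac{\sigma\eta^2}{2\zeta^2}, \tag{A4}
$$
with $\Lambda_0=2\pi q\eta^2\zeta^2$.

Put $B=(1-c|a\rangle\langle a|)^{1/2}$. The operator $B^2M$ has the same nonzero eigenvalues and multiplicities as $BMB$, which is compact and Hermitian with $0\le BMB\le1$. Its top eigenvalue $\lambda(v)=\|BMB\|$ is continuous in $(v,q,c)$, and
$$
\Lambda(\omega)=\Lambda_0\,e^{-pv}\lambda(v). \tag{A5}
$$
The range of $\Pi_1$ is two-dimensional, so it contains a vector orthogonal to $a$. Hence $\lambda(v)\ge q$.

### C. The secular equation

A Gaussian integration with (A3) gives $\sqrt A\,M_za=\frac{1+q}{2\pi}G_z$. Integrating this against $e^{-i\mathbf k\cdot\mathbf r}$ gives
$$
\langle a,M_za\rangle=\frac{1-q^2}{1-q^2z^2}\exp\left[-\frac{(1-q)(1-z)}{1+qz}k^2\right].
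$$
The weights $w_n=\|\Pi_na\|^2$ therefore satisfy
$$
\sum_{n\ge0}w_nz^n=w_0\,g(qz),\qquad g(w)=\frac{e^{vw/(1+w)}}{1-w^2}. \tag{A6}
$$
In particular $w_0=1/g(q)$ and $w_1=qv\,w_0$.

The eigenvalue equation for $B^2M$ reads
$$
(M-\lambda)\chi=c\langle a,M\chi\rangle\,a. \tag{A7}
$$
It has no nonzero solution at $\lambda=1$. Indeed, applying $\Pi_0$ would give $\langle a,M\chi\rangle=0$. Then $\chi$ would span the range of $\Pi_0$ and be orthogonal to $a$, contradicting $w_0>0$.

For $q<\lambda<1$, any solution is a multiple of $\chi=(M-\lambda)^{-1}a$. This vector solves (A7) exactly when
$$
\sum_{n\ge0}\frac{w_n}{q^n-\lambda}=\frac{1-c}{c\lambda}. \tag{A8}
$$
Divide by $w_0$ and expand the terms with $n\ge1$ in geometric series. By (A6), the equation becomes
$$
\frac1{1-\lambda}-\sum_{j\ge1}\lambda^{-j}\big[g(q^j)-1\big]=\frac{(1-c)\,g(q)}{c\lambda},
$$
which is $\Phi(\lambda,v)=0$. The same expansion of $(M-\lambda)^{-1}a$ yields (6), with convergence in $L^2$.

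We have $\Phi_\lambda>0>\Phi_v$. For $v>0$, the function $\Phi$ runs from $-\infty$ to $+\infty$ on $(q,1)$. Thus $\lambda(v)$ is its unique zero and is a simple eigenvalue. By the implicit function theorem, $\lambda(v)$ is analytic with $\lambda'(v)>0$ for $v>0$.

## SUPPLEMENTAL MATERIAL

### S-I. Concavity of the principal band

**Lemma.** *For all $q\in(0,1)$, $c\in(0,1]$ and $v>0$, we have $\lambda''(v)<0$. Equivalently, $\phi=\ln\lambda$ satisfies*
$$
\phi''<-(\phi')^2. \tag{S1}
$$

The proof writes $\phi''+(\phi')^2$ as a negative term plus a sum whose sign is fixed by one monotone ratio.

#### A. Summation by parts

Write $g_j=b_je^{vt_j}$ and $d_j=t_j-t_{j+1}>0$. The sequence $g_j$ decreases strictly to $1$, and both $g_j-1$ and $d_j$ are $O(q^j)$. Summation by parts gives
$$
F(\lambda,v):=-(1-\lambda)\Phi(\lambda,v)=\sum_{j\ge1}\lambda^{-j}(g_j-g_{j+1})-g_1 .
$$
Fix $v>0$ and $\lambda=\lambda(v)$. For $j\ge1$ define
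$$
U_j=\sum_{i\ge j}\lambda^{-i}(g_i-g_{i+1})>0,\qquad V_j=\lambda^{-j}g_j-U_j,
$$
and put $V_0=0$. Since $F=0$ means $U_1=g_1$, we have
$$
\lambda^{-j}g_j=U_j+V_j\quad(j\ge1),\qquad \lambda^{-j}g_{j+1}=U_{j+1}+V_j\quad(j\ge0). \tag{S2}
$$
Eliminating $g_{j+1}$ gives
$$
\lambda^{j+1}V_{j+1}-\lambda^jV_j=\lambda^j(1-\lambda)U_{j+1}>0 .
$$
So $\lambda^jV_j$ is positive and increasing for $j\ge1$, and it is bounded by $g_1$. Both $U_j$ and $d_jV_j$ are therefore $O((q/\lambda)^j)$.

#### B. A monotone ratio

We claim that
$$
\frac{U_j}{d_jV_j}=\frac1{\lambda^jV_j}\sum_{i\ge0}\lambda^{-i}\cdot\frac{g_{j+i}-g_{j+i+1}}{d_{j+i}}\cdot\frac{d_{j+i}}{d_j} \tag{S3}
$$
decreases with $j$. All factors are positive, and the prefactor decreases by part A.

In the variable $t=w/(1+w)$, the function $g$ of (A6) is $[1+t^2/(1-2t)]\,e^{vt}$. Its Taylor coefficients are nonnegative, so it is convex on $[0,\frac12)$. For $c=1$, the quotients $(g_j-g_{j+1})/d_j$ are its chord slopes on $[t_{j+1},t_j]$, and these decrease with $j$. Taking $c<1$ only raises the first quotient, so the ordering persists.

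Finally,
$$
\frac{d_{j+1}}{d_j}=q\,\frac{1+q^j}{1+q^{j+2}}
$$
decreases with $j$. Hence $d_{j+i}/d_j$ is nonincreasing in $j$, and the claim follows.

#### C. The second derivative

Put $\theta=\phi'(v)>0$ and $y_j=t_j-j\theta$, which is a decreasing sequence. Consider $F$ along the tangent line to $\phi$, namely $h(u)=F(\lambda e^{\theta u},v+u)$. Then
$$
h(u)=\sum_{j\ge1}\lambda^{-j}\left[g_je^{uy_j}-g_{j+1}e^{u(y_j-d_j)}\right]-g_1e^{u(y_1+\theta)}.
$$
Insert (S2), use $y_j-d_j=y_{j+1}+\theta$, and shift the index in the terms containing $U_{j+1}$. This gives
$$
h(u)=\sum_{j\ge1}e^{uy_j}\left[U_j(1-e^{u\theta})+V_j(1-e^{-ud_j})\right].
$$
By the bounds in part A, these series converge absolutely and uniformly for small complex $u$. With $\delta_j=d_jV_j-\theta U_j$, we find
$$
h'(0)=\sum_j\delta_j,\qquad h''(0)=2\sum_jy_j\delta_j-\theta^2\sum_jU_j-\sum_jd_j^2V_j. \tag{S4}
$$
Now differentiate the identity $F(e^{\phi(v)},v)=0$ twice. Since $\lambda F_\lambda=-\sum_jU_j$, the result is
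$$
h'(0)=0,\qquad h''(0)=\phi''(v)\sum_jU_j. \tag{S5}
$$

Thus $\sum_j\delta_j=0$, and there is a first index $J$ with $\delta_J\ge0$. The monotonicity of (S3) gives $\delta_j\ge0$ for all $j\ge J$. Because $y_j$ decreases,
$$
\sum_jy_j\delta_j=\sum_j(y_j-y_J)\,\delta_j\le0 .
$$
Comparing (S4) with (S5) now gives $\phi''<-\theta^2$. ∎

### S-II. Cortically uniform phases and their boundaries

This section proves Theorem 1.

#### A. Zero wavenumber

Separate the pole at $\lambda=q$ by writing $\Phi=\Psi-qv/(\lambda-q)$, where
$$
\Psi(\lambda,v)=\frac1{1-\lambda}-\sum_{j\ge1}\lambda^{-j}\left(g_j-1-vq^j\right).
$$
The terms in parentheses are $O(|q|^{2j})$, locally uniformly for complex $v$ and $|q|<1$. So $\Psi$ is analytic in $(\lambda,v,q)$ on the larger range $q^2<\lambda<1$. The top eigenvalue obeys
$$
(\lambda-q)\,\Psi(\lambda,v)=qv. \tag{S6}
$$
At $v=0$,
$$
\Psi(\lambda,0)=\sum_{m\ge0}\frac{q^{2m}}{q^{2m}-\lambda}-\frac{1-c}{c(1-q^2)\lambda},\qquad \Psi(q,0)=D_c. \tag{S7}
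$$
This function has positive derivative and runs from $-\infty$ to $+\infty$ on $(q^2,1)$. Its zero $\lambda_0$ is analytic in $q$, and $\lambda_0>q$ exactly when $D_c<0$. By Appendices B and C, $\lambda(0)=\max(q,\lambda_0)$.

If $D_c<0$, the top eigenvector $(M-\lambda_0)^{-1}\sqrt A$ is simple and radial.

If $D_c>0$, consider (A7) at $\lambda=q$. Here $\Pi_1a=0$, so a solution with $\langle a,M\chi\rangle\ne0$ requires (A8) with the term $n=1$ omitted. The nonzero weights are $w_{2m}=(1-q^2)q^{2m}$, so this condition is $\Psi(q,0)=0$, which fails. The top eigenspace is therefore exactly the range of $\Pi_1$, spanned by the two dipoles.

#### B. The slope at zero

There are three cases.

- If $D_c>0$, the implicit function theorem applied to (S6) shows that $\lambda(v)$ is analytic at $0$, with $\lambda'(0)=q/D_c$.
- If $D_c<0$, it applies to $\Phi$ at $(\lambda_0,0)$. Again $\lambda(v)$ is analytic at $0$, now with $\lambda'(0)=-\Phi_v/\Phi_\lambda$.
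- If $D_c=0$, then (S6) and continuity give $(\lambda-q)/v=q/\Psi\to+\infty$ as $v\downarrow0$.

In each case, comparison with (4) gives
$$
\phi'(0+)=\sigma\kappa/2. \tag{S8}
$$

#### C. Optimal wavenumber

By (A5) and the Lemma, $\ln\Lambda=\ln\Lambda_0+\phi(v)-pv$ is strictly concave on $[0,\infty)$. It tends to $-\infty$ because $\phi\le0$. So it has a unique maximizer $v_*$, which proves (a).

The maximizer is positive exactly when $p<\phi'(0+)$, that is, when $\eta^2/\zeta^2<\kappa$. Together with part A, this proves (b).

Since $q\le\lambda\le1$, we have $v_*\le\epsilon/p$. A unique, locally bounded maximizer of a jointly continuous function is continuous, so $\omega_*$ is continuous.

Inequality (S1) says that $(1/\phi')'>1$. In the T-phase $\phi'(v_*)=p$, and integration gives
$$
v_*<\frac1p-\frac2{\sigma\kappa},
$$
which is (5). If $\kappa<\infty$, then $\phi$ is analytic at $0$ and $\phi''(0)\le-\phi'(0)^2<0$. Near the boundary, therefore, $v_*\sim[\phi'(0)-p]/|\phi''(0)|$. This proves (c).

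#### D. Form of the eigenfunction

For $v>0$ the top eigenvector $\chi=(M-\lambda)^{-1}a$ is simple, and $\lambda\chi=M\chi-a$. The quotient $M\chi/\sqrt A$ is the convolution of a Gaussian with the integrable function $\sqrt A\,\chi$, so it vanishes at infinity. By (A2),
$$
s/A=-\lambda^{-1}e^{i\boldsymbol\omega\cdot(\mathbf x+\mathbf r)}+o(1)\qquad(|\mathbf r|\to\infty).
$$
Fix $\mathbf x$, a center, and a nonzero complex multiple of $s$. Since $\boldsymbol\omega\neq0$, its real part takes both signs on every sufficiently large circle about that center. This proves (d). ∎

### S-III. The long-range regime

In this section and the next, $c=1$. Together with Sec. S-V, they prove Theorem 2.

The series $D$ decreases strictly from $1$ to $-\infty$ as $q$ runs over $(0,1)$. Its zero $q_c$ defines $\Theta$. We have $\frac12<q_c<\frac34$, because
$$
D(\tfrac12)\ge1-\tfrac4{21}>0,\qquad D(\tfrac34)<1-\tfrac{27}{37}-\tfrac{243}{781}<0 .
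$$

For $\mu>\Theta$, both $\sigma$ and $D$ are positive and increase with $\mu$. So $\kappa=2/(\sigma D)$ decreases strictly from $\infty$ to $2$.

The R-phase is the set where $\mu>\Theta$ and $\zeta\le\mu/\sqrt{1+\kappa}$. The right side increases from $0$ to $\infty$. Hence this set has the form $\eta\ge\eta_c(\zeta)$, with $\eta_c(0+)=\Theta$ and $\eta_c>\sqrt2\,\zeta$.

On the boundary, $\eta_c^2=2\mu^2/(2+\sigma D)$. Let primes denote $d/d\epsilon$. Since $(\ln\mu^2)'=1/\sigma$, the function $\eta_c$ is strictly increasing provided that $\sigma(\sigma D)'<2$. This holds because $\sigma\sigma'D\le\frac12$ and, using $q^3<\frac12$,
$$
\sigma^2D'=\sigma^2\sum_{n=3,5,\dots}\frac{nq^n}{(1-q^n)^2}<4\sigma^2\frac q{(1-q)^2}=\frac{4q}{(1+q)^2}<1 .
$$

As $\mu\to\infty$, we have $D=1-O(\mu^{-6})$ and $\kappa=2+4\mu^{-2}+O(\mu^{-4})$. The identity $\eta_c^2-2\zeta^2=\mu^2(\kappa-2)/(1+\kappa)$ then gives (8).

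It remains to show that (5) is asymptotically exact. Equation (A8) implies $w_0/(1-\lambda)\ge w_1/(\lambda-q)$. Combined with the concavity of $\lambda$, this gives
$$
1+v(1-\lambda)\le\lambda/q\le1+v/D .
$$
So $\lambda/q\to1+v$ locally uniformly as $q\to0$. At fixed $\eta/\zeta<\sqrt2$, the maximizers $v_*<1/p$ stay bounded. They therefore converge to the maximizer $2\zeta^2/\eta^2-1$ of $(1+v)e^{-v\eta^2/2\zeta^2}$. This is also the limit of the bound $1/p-2/(\sigma\kappa)$, which completes part (b).

### S-IV. The short-range regime

Let $\mu<\Theta$, so that $q>\frac12$. Write $\lambda_0=e^{-\epsilon E}$ with $0<E<1$. By (S7), $E$ is determined by
$$
\sum_{m\ge1}\frac{1-e^{-\epsilon E}}{e^{\epsilon(2m-E)}-1}=1. \tag{S9}
$$
Each term increases with $E$. It decreases with $\epsilon$, as one sees after dividing numerator and denominator by $\epsilon$. Hence the solution $E(\epsilon)$ is increasing.

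Let $u(w)=(2+w)/(1+w)^2$, which decreases on $[0,1]$. We have the identities
$$
2b_jt_j=(b_j-1)+q^ju(q^j),\qquad w\,u(w)=1-(1+w)^{-2}.
$$
Together with $\Phi(\lambda_0,0)=0$, they turn (4) into $\kappa=X/(\sigma Y)$ at $\lambda=\lambda_0$, where
$$
X=\frac1{1-\lambda}+\sum_{j\ge1}\Big(\frac q\lambda\Big)^ju(q^j)=\sum_{n\ge0}\frac{(-1)^n(n+1)}{1-e^{\epsilon(n-E)}},
$$
$$
Y=\sum_{m\ge0}\frac{\lambda q^{2m}}{(\lambda-q^{2m})^2}=\sum_{m\ge0}\frac1{4\sinh^2[\epsilon(2m-E)/2]} .
$$
We now treat $\epsilon\in(0,\ln2)$ and $E\in(0,1)$ as independent, with $\lambda=e^{-\epsilon E}$. We show that $X/(\sigma Y)$ increases in each variable.

#### A. Dependence on $\epsilon$

The factor $\epsilon/\sigma$ increases strictly and $\epsilon^2Y$ decreases. So it suffices to prove $\partial_\epsilon(\epsilon X)\ge0$.

Let $\beta(t)=t/(e^t-1)$, $f=-\beta'$ and $f_n=f(\epsilon(n-E))$. Then
$$
\partial_\epsilon(\epsilon X)=\sum_{n\ge0}(-1)^n(n+1)f_n=\sum_{m\ge0}(m+1)\left(f_{2m}-2f_{2m+1}+f_{2m+2}\right).
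$$
The function $2\beta''(2t)=(t\cosh t-\sinh t)/\sinh^3t$ is even. Its numerator and denominator vanish at $0$, and the ratio of their derivatives is $2t/(3\sinh2t)$, which decreases for $t>0$. By the monotone form of l'Hôpital's rule, $\beta''$ decreases on $(0,\infty)$. Thus $f''$ is odd, and nonnegative on $(0,\infty)$.

The $m$th second difference is centered at $\tau=\epsilon(2m+1-E)>0$. By oddness it equals
$$
\int_0^\infty\big[(\epsilon-|t-\tau|)_+-(\epsilon-|t+\tau|)_+\big]f''(t)\,dt\ \ge\ 0,
$$
as required.

#### B. Dependence on $E$

Put $y=q/\lambda\in(q,1)$, which increases with $E$, and $W=(1-\lambda)(1-y)$. We show that $WX$ increases and $WY$ decreases with $E$.

First, $WX=1-q+(y-q)(\bar u-1)$, where
$$
\bar u=(1-y)\sum_{j\ge1}y^{j-1}u(q^j)=u(q)+\sum_{j\ge1}y^j\big[u(q^{j+1})-u(q^j)\big].
$$
The second form shows that $\bar u$ increases with $y$. At $y=q$, the first form is an upper Riemann sum for $\int_0^1u=\frac12+\ln2>1$. So $\bar u>1$, and $WX$ increases.

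Second,
$$
WY=\frac{\lambda-q}{1-\lambda}+\sum_{m\ge1}q^{2m}\,\frac{1-\lambda}{\lambda-q^{2m}}\cdot\frac{\lambda-q}{\lambda-q^{2m}} .
$$
The last fraction increases with $\lambda$. Dropping its derivative gives
$$
\frac{(1-\lambda)^2}{1-q}\,\partial_\lambda(WY)\ge1-\frac{(\lambda-q)(1-\lambda)^2}{1-q}\sum_{m\ge1}\frac{q^{2m}(1-q^{2m})}{(\lambda-q^{2m})^3}.
$$
We use four elementary bounds, the last of which is the arithmetic–geometric mean inequality:
$$
(\lambda-q)(1-\lambda)^2\le\tfrac4{27}(1-q)^3,\qquad \lambda-q^{2m}\ge q(1-q^{2m-1}),
$$
$$
1-q^{2m}\le2(1-q^{2m-1}),\qquad \frac{1-q^{2m-1}}{1-q}\ge(2m-1)q^{m-1}.
$$
They show that the right side is at least
$$
1-\frac8{27q}\sum_{m\ge1}\frac1{(2m-1)^2}=1-\frac{\pi^2}{27q}>0 .
$$
So $WY$ increases with $\lambda$ and decreases with $E$.

Since $E(\epsilon)$ is increasing, parts A and B prove that $\kappa$ increases strictly on $(0,\Theta)$.

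#### C. The limit $\mu\to0$

Rearrange (S9) and compare the sum with an integral. Uniformly in $E\in(0,1)$,
$$
\frac1E+O(\epsilon)=\sum_{m\ge1}\frac{\epsilon}{e^{\epsilon(2m-E)}-1}=-\tfrac12\ln\big(1-e^{-\epsilon(2-E)}\big)+O(1)=\tfrac12\ln\frac1\epsilon+O(1).
$$
In particular $E\to0$. Since $0<u\le2$, we have $\epsilon X=1/E+O(1)$. Also $\epsilon^2Y=1/E^2+O(1)$ and $\sigma/\epsilon=\frac12+O(\epsilon^2)$. Hence
$$
\frac1\kappa=\frac1{2E}+O(1)=\frac14\ln\frac1\mu+O(1).
$$
This proves part (c), and shows that $\kappa\to0$ as $\mu\to0$.

### S-V. The triple point

Let $c\in(0,1]$, and work near a zero of $D_c$. On the side $D_c<0$, differentiating (S6) at $(\lambda_0,0)$ gives
$$
\frac1{\lambda'(0)}=\frac{(\lambda_0-q)\Psi_\lambda}{q-(\lambda_0-q)\Psi_v}.
$$
By (S7), $\lambda_0-q=O(D_c)$ and $(\lambda_0-q)\Psi_\lambda=-D_c+O(D_c^2)$. Using (S8) on this side and (4) on the other, we obtain on both sides
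$$
\frac1\kappa=\frac{\sigma|D_c|}2+O(D_c^2). \tag{S10}
$$
For $c=1$ this shows that $\kappa\to\infty$ as $\mu\uparrow\Theta$, which completes Theorem 2(a).

The phases N and R both lie in the set $\zeta^2\le\mu^2/(1+\kappa)$, with opposite signs of $D_c$. Also, R stays away from the origin. By (S10), a common limit point of N and R must have $D_c=0$ and $\zeta=0$. Conversely, Table I shows that all three phases accumulate at such a point if $D_c$ changes sign there. So the triple points are exactly the points of the axis $\zeta=0$ at which $D_c$ changes sign.

For $c=1$ the only such point is $(0,\Theta)$. On either boundary $\zeta^2=\mu^2/(1+\kappa)$. Equation (S10) and $d\mu/d\epsilon=\mu/(2\sigma)$ then give
$$
\zeta^2=\Theta\,\sigma^2D'\,|\mu-\Theta|+O\big((\mu-\Theta)^2\big).
$$
Solving for $\mu$ and substituting into $\eta=\sqrt{\mu^2-\zeta^2}$ gives (9). This completes the proof of Theorem 2. ∎

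### S-VI. Incomplete competition

Let $0<c<1$. Since $\kappa>0$, the T-phase meets every arc of constant $\mu$.

As $q\to0$, we have $D_c\to-\infty$, so the uniform phase at large $\mu$ is N. The function (S7) tends to $(1-\lambda)^{-1}-(1-c)/(c\lambda)$, and hence $\lambda_0\to1-c$. In the last fraction of (4), the numerator is then asymptotic to $q/[c(1-c)]$ and the denominator tends to $1/c^2$. Since $q\mu^2\to1$ and $\sigma\to1$, the boundary satisfies
$$
\eta^2=\frac{\mu^2\kappa}{1+\kappa}\longrightarrow\frac{2c}{1-c}.
$$
This proves Theorem 3(a).

For (b), note that $D_c$ has the sign of $Q(q)-(1-c)/c$, where $Q=q(1-q^2)D$. The function $D$ is concave in $q$, because $1-D$ is a power series with nonnegative coefficients. So $Q$ is strictly log-concave on $(0,q_c)$. It vanishes at both ends of this interval and is negative beyond it.

If $c\le c_*$, then $D_c\le0$ everywhere and there is no R-phase. If $c_*<c<1$, then $D_c$ has exactly two zeros, changes sign at each, and is positive exactly between them. By Table I the R-phase is nonempty and bounded, and by Sec. S-V there are exactly two triple points. ∎
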